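\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\title{The exact price of model uncertainty\\ in multistep ahead predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how nearly one can match the best of several linear submodels when $N$ Gaussian observations are used to predict the joint distribution of $M=cN$ further observations.
For any $J$ submodels, some predictive distribution has Kullback--Leibler risk within $\kappa(c)\log J$ of that of the Bayesian predictive distribution in the best submodel, at every parameter point.
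The constant $\kappa(c)$ solves an explicit equation and is optimal for every $c>0$.
More generally, we find all attainable pairs of penalties for dimension and for code length.
This gives the minimax regret to first order when the dimension and $\log J$ grow proportionally.
The constant remains optimal for extrapolations that preserve the submodels, and for regular parametric models under local misspecification.
\end{abstract}

\section{Introduction}

Suppose that we observe data $x^{(N)}$ and must announce a joint density for independent target variables $y^{(M)}$, where $M=cN$.
Their densities $p(x^{(N)}|\theta)$ and $q(y^{(M)}|\theta)$ share an unknown parameter $\theta$.
We have $J$ candidate submodels, none of which needs to contain $\theta$.

The basic example is regression with a known variance:
\[
x^{(N)}\sim \mathcal N(\Phi\theta,\sigma^2I_N),\qquad
y^{(M)}\sim \mathcal N(\tilde\Phi\theta,\sigma^2I_M).
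\]
The $m$-th submodel restricts $\theta$ to a linear subspace, for instance by deleting some regressors.
A predictive distribution $\hat q$ is judged by its Kullback--Leibler risk
\[
R(\theta,\hat q)=\E_\theta\log\frac{q(y^{(M)}|\theta)}{\hat q(y^{(M)};x^{(N)})}.
\]

\citet{YK} calculated the risk $R_m(\theta)$ of the Bayesian predictive distribution in the $m$-th submodel.
Their criterion MSPIC estimates this risk without asymptotic bias.
The purpose of such a criterion is to predict nearly as well as the best submodel does.
Unbiasedness does not tell us how nearly this can be done.

We answer this question at every horizon.
Suppose that the Fisher information of the targets is $c$ times that of the data, and put $\rho=c/(1+c)=M/(N+M)$.
For any submodels and any positive weights $\pi_m$ with sum one, we show that there is a predictive distribution with
\begin{equation}\label{main}
R(\theta,\hat q)\le\min_m\Bigl\{R_m(\theta)+\kappa(c)\log\frac1{\pi_m}\Bigr\}
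\quad\text{for all }\theta,
\end{equation}
where $\kappa=\kappa(c)\in(\rho,1)$ is the solution of
\begin{equation}\label{kappa}
\kappa\log\frac{\kappa}{\kappa-\rho}-\rho=\log(1+c).
\end{equation}
No smaller constant has this property, even for variable selection with an orthogonal design and equal weights.

Section 2 fixes the setting.
Section 3 characterizes the attainable penalties and gives the minimax regret.
Section 4 treats extrapolations and regular parametric models.
Section 5 lists values of the constant, and Section 6 describes what remains open.
The longer proofs are collected in the appendix.

\section{Notations and Assumptions}

By sufficiency, the regression example with full-rank designs reduces to independent vectors
\begin{equation}\label{model}
x\sim\mathcal N(\theta,P^{-1}),\qquad y\sim\mathcal N(\theta,Q^{-1}),\qquad\theta\in\mathbb R^D.
\end{equation}
Here the Fisher information matrices $P$ and $Q$ are known and positive definite.
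We work with (\ref{model}) except in Theorem \ref{lan}.

The submodels are linear subspaces $V_1,\ldots,V_J$ of dimensions $d_1,\ldots,d_J$.
No relation among them is assumed.
Write $\dist_P$ for the distance defined by the quadratic form $P$, and $P_m,Q_m$ for the restrictions of the two forms to $V_m$.
By Gaussian integration, the Bayesian predictive distribution with the uniform prior on $V_m$ has risk
\[
R_m(\theta)=\frac12\bigl\{\dist_{P+Q}^2(\theta,V_m)-\dist_P^2(\theta,V_m)\bigr\}
+\frac12\log\frac{|P_m+Q_m|}{|P_m|}.
\]
This is the leading term in Theorem 3.1 of \citet{YK}.
If $Q=cP$, it becomes
\[
R_m(\theta)=\frac c2\dist_P^2(\theta,V_m)+\frac{d_m}2\log T,\qquad T=1+c.
\]

With $\rho=c/T$, define
\[
G(r)=-\log(1-r)-r\quad(0\le r<1),\qquad A_c(B)=B\,G(\rho/B)\quad(B>\rho).
\]
The function $A_c$ decreases strictly from $\infty$ to $0$, and $A_c(1)=\log T-\rho$.
Equation (\ref{kappa}) reads $A_c(\kappa)=\log T$, so it has a unique solution, which lies in $(\rho,1)$.
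For $\rho<B<1$,
\[
\frac{A_c(B)-\log T}{\rho}=-1+\sum_{j\ge2}\frac{\rho^{j-1}(B^{1-j}-1)}{j}
\]
increases with $\rho$. Hence $\kappa(c)$ increases with $c$.

We write $I(\cdot\,;\cdot)$ for mutual information and $a_+$ for $\max(a,0)$.

\section{The price of model uncertainty at every horizon}

In this section $Q=cP$.
We first describe all attainable penalties and then deduce the minimax regret.

Call a pair $(A,B)$ \emph{attainable} if, for every $D$, every finite family of submodels and all positive weights with $\sum_m\pi_m=1$, there is a predictive distribution $\hat q$ such that
\begin{equation}\label{oracle}
R(\theta,\hat q)\le\min_m\Bigl\{\frac c2\dist_P^2(\theta,V_m)+\frac A2d_m+B\log\frac1{\pi_m}\Bigr\}
\quad\text{for all }\theta.
\end{equation}

\begin{thm}\label{region}
For every $c>0$, the pair $(A,B)$ is attainable if and only if
\[
B>\rho\qquad\text{and}\qquad
A\ge\max\Bigl\{\log(1+c),\ B\log\frac{B}{B-\rho}-\rho\Bigr\}.
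\]
The conditions are necessary already for $P=I$, coordinate subspaces and equal weights.
In particular, (\ref{main}) holds, and $\kappa(c)$ cannot be replaced by a smaller constant.
\end{thm}

See the appendix for the proof.

\begin{rem}\label{earlier}
Two earlier arguments give attainable pairs with $A=\log T$.
The mixture of the $J$ Bayesian predictive distributions with the fixed weights $\pi_m$ gives $B=1$.
This is the standard mixing bound; see, for example, \citet{Yang}.
For squared error with noise variance $\sigma^2$, \citet{LB} combined least squares estimators with excess risk at most $4\sigma^2\log(1/\pi_m)$.
Integrating their bound over the horizon, by (\ref{immse}) below, gives $B=2\log T$.
\citet{DS} and \citet{Bellec} extended the squared error bound to affine estimators, and the latter paper shows that its order is optimal.
Theorem \ref{region} gives the exact boundary for predictive distributions.
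From (\ref{kappa}),
\[
\kappa(c)\sim(1.2550\ldots)\,c\quad(c\to0),\qquad
1-\kappa(c)\sim\frac{1-\exp(-1)}{c}\quad(c\to\infty).
\]
\end{rem}

\begin{rem}
A rule that selects one submodel, such as MSPIC, cannot satisfy (\ref{main}) with any constant.
Take $P=I$ and the two coordinate axes of $\mathbb R^2$.
At one of the points $(a+1,a)$ and $(a,a+1)$, where $a>0$, any rule selects the worse axis with probability greater than $1/5$.
Its excess risk there is at least $c(2a+1)/10-(\log T)/2$, which is unbounded in $a$.
The same phenomenon is known for squared error; see Section 3 of \citet{Bellec}.
\end{rem}

We now fix the number of submodels and a bound on their dimensions. Put
\[
\mathcal V(d,J)=\sup\ \inf_{\hat q}\ \sup_\theta\bigl\{R(\theta,\hat q)-\min_mR_m(\theta)\bigr\}.
\]
The outer supremum is over all $D$ and all families of $J$ subspaces of dimension at most $d$. Let
\[
\ell(\eta)=\tfrac12\{\eta-\log(1+\eta)\},\qquad \eta_c=\frac{\rho}{\kappa(c)-\rho}.
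\]

\begin{thm}\label{regret}
Let $d\to\infty$ and $(\log J)/d\to\ell(\eta)$, where $0<\eta<\infty$. Then
\[
\frac{\mathcal V(d,J)}{\log J}\longrightarrow
\begin{cases}
\kappa(c)&(\eta\le\eta_c),\\[1mm]
\dfrac{\rho\eta-\log(1+c)}{\eta-\log(1+\eta)}&(\eta\ge\eta_c).
\end{cases}
\]
\end{thm}

\begin{proof}
Put $\eta'=\max(\eta,\eta_c)$ and $B=\rho(1+\eta')/\eta'\in(\rho,\kappa]$.
Then $2B\ell(\eta')+A_c(B)=\rho\eta'$.
Thus the asserted limit equals $(\rho\eta'-\log T)/\{2\ell(\eta')\}$ in both cases.
Theorem \ref{region} gives
\[
\mathcal V(d,J)\le B\log J+\frac d2\{A_c(B)-\log T\},
\]
which proves the upper bound.
For the lower bound, apply Lemma \ref{lower} with $\eta'$ and with subspaces of dimension $d'=\lfloor d\,\ell(\eta)/\ell(\eta')\rfloor$.
On the support of its prior, $\min_mR_m=(d'/2)\log T$.
Therefore $\mathcal V(d,J)\ge d'(\rho\eta'-\log T)/2-\mathrm o(d)$.
\end{proof}

\begin{rem}
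As $\eta\to\infty$, the limit decreases to $\rho$.
This is the factor found by \citet{MJ} for sparse normal means.
By Theorem \ref{region}, the value $B=\rho$ itself is not attainable with any finite penalty for dimension.
\end{rem}

\section{Extrapolations and local misspecification}

When $Q$ is not proportional to $P$, the largest eigenvalue of $P^{-1}Q$ takes the place of $M/N$.

\begin{thm}\label{extra}
Assume that every $V_m$ is invariant under $P^{-1}Q$, and let $c$ be the largest eigenvalue of $P^{-1}Q$.
Then (\ref{main}) holds for some $\hat q$.
No smaller function of $c$ can replace $\kappa(c)$.
\end{thm}

The assumption holds, for example, for all subset models when $P$ and $Q$ are diagonal.

Next, consider a general parametric model near a point $\omega_0$.
Let $p_N(\cdot|\theta)$ and $q_N(\cdot|\theta)$ be the densities of the data and the targets at $\omega_0+\theta/\sqrt N$, and let $R^{(N)}$ be the corresponding risk.

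\begin{thm}\label{lan}
Let $\Theta\subset\mathbb R^D$ be a closed ball centered at the origin. Assume that
\begin{enumerate}
\item[(a)] $p_N$ and $q_N$ are continuous in $\theta$;
\item[(b)] they are locally asymptotically normal with information matrices $P$ and $Q$;
\item[(c)] the Kullback--Leibler divergence between the joint laws at $\theta,\theta'\in\Theta$ is at most $C|\theta-\theta'|^2$, uniformly in $N$.
\end{enumerate}
Then, for every continuous function $\varphi$,
\[
\inf_{\hat q}\sup_{\theta\in\Theta}\{R^{(N)}(\theta,\hat q)-\varphi(\theta)\}
\longrightarrow
\inf_{\hat q}\sup_{\theta\in\Theta}\{R(\theta,\hat q)-\varphi(\theta)\},
\]
where $R$ is the risk in (\ref{model}).
As the radius of $\Theta$ grows, the right side increases to its value for $\Theta=\mathbb R^D$.
\end{thm}

Both theorems are proved in the appendix.

\begin{rem}
For condition (b), see Chapter 7 of \citet{vdV}.
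Take smooth submodels through $\omega_0$ with tangent spaces $V_m$.
This is local misspecification in the sense of \citet{YK}.
Under their conditions, $R_m(\theta)$ is the limiting risk of the Bayesian predictive distribution in the $m$-th submodel, whatever the smooth prior.
By Theorem \ref{lan}, our upper bounds hold in such models up to $\mathrm o(1)$, uniformly on bounded sets of local parameters.
The lower bounds carry over as the sets grow.
\end{rem}

\section{Numerical values}

Table \ref{values} is obtained by solving (\ref{kappa}).
It includes the ratios $c=1,2,5,10$ used in the experiments of \citet{YK}.
For $M=N$, the price is $0.570\log J$, while the arguments in Remark \ref{earlier} give $\log J$.
The last row is the value of $(\log J)/d$ at which the two regimes of Theorem \ref{regret} meet.

\begin{table}[ht]
\centering
\caption{The optimal constant and related quantities.}\label{values}
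\begin{tabular}{l|cccccc}
\hline
$c=M/N$&0.1&0.5&1&2&5&10\\
\hline
$\rho$&0.091&0.333&0.500&0.667&0.833&0.909\\
$\kappa(c)$&0.112&0.394&0.570&0.732&0.877&0.937\\
$\min\{1,2\log(1+c)\}$&0.191&0.811&1&1&1&1\\
$\ell(\eta_c)$&1.3&1.8&2.5&3.9&8.0&14.8\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusion}

The smallest of the risks estimated by MSPIC can be approached to within $\kappa(c)\log J$, whatever the dimensions of the submodels and the size of the misspecification.
The constant is exact at every horizon, and so is the trade-off between the penalties for dimension and for code length.
Reaching these limits requires combining submodels.

Two questions are not settled here.
First, our predictive distribution comes from a minimax argument, and we have no closed form for it.
Second, Theorem \ref{extra} assumes invariance.
Without that assumption, Theorem \ref{region} and the mixing bound only place the worst-case constant in $[\kappa(c),1]$.
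This interval has length less than $1/(1+c)$.

\appendix
\section*{Appendix}

Lemma \ref{minimax} reduces the theorems to inequalities for mutual information.
Lemmas \ref{stein}--\ref{info} prove the required upper bound, and Lemma \ref{lower} gives the lower bound.

Under a prior on $\theta$, the smallest average risk is $I(\theta;y|x)$.
The first lemma is a form of the redundancy--capacity theorem; compare \citet{Haussler} and \citet{VF}.

\begin{lem}\label{minimax}
Let $\Theta\subset\mathbb R^D$, and let $p(x|\theta)$, $q(y|\theta)$ and $\varphi(\theta)$ be continuous in $\theta\in\Theta$. Then
\[
\inf_{\hat q}\sup_{\theta\in\Theta}\{R(\theta,\hat q)-\varphi(\theta)\}
=\sup\{I(\theta;y|x)-\E\varphi(\theta)\},
\]
where the last supremum is over finitely supported priors.
If this value is finite, the infimum is attained.
\end{lem}

\begin{proof}
Call the right side $\nu$. The left side is at least $\nu$, so suppose that $\nu<\infty$.
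Let finite sets $\Theta_n$ increase to a dense subset of $\Theta$.
The risk is convex in $\hat q$.
Hence the minimax theorem for a finite parameter set gives $\hat q_n$ with $R(\theta,\hat q_n)\le\varphi(\theta)+\nu+1/n$ on $\Theta_n$.

We may take the dominating measure for $x$ to be a probability measure.
Then $(\hat q_n)$ is bounded in $L^1$.
By the theorem of \citet{Komlos}, it has a subsequence whose Ces\`aro means converge almost everywhere, say to $q^*$.
The averages of the terms $n+1,\ldots,2n$ of this subsequence have the same limit and obey the same risk bounds.
Fatou's lemma gives $\mu(x):=\int q^*\dd y\le1$ and
\[
\iint p(x|\theta)\Bigl\{q(y|\theta)\log\frac{q(y|\theta)}{q^*(y;x)}-q(y|\theta)+q^*(y;x)\Bigr\}\dd y\dd x
\le\varphi(\theta)+\nu
\]
on the dense subset, because the integrand is nonnegative.
A second use of Fatou's lemma extends the bound to all $\theta$.
Since $\log\mu\le\mu-1$, the risk of $\hat q=q^*/\mu$ is at most this integral.
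\end{proof}

In Lemmas \ref{stein}--\ref{info}, we take $P=I$ and $Q=cI$.
Let $(\theta,m)$ be any random pair with finitely many values.
Let $\Pi$ be the orthogonal projection onto $V_m$, and put
\[
\bar d=\E d_m,\qquad b=\E|\theta-\Pi\theta|^2.
\]
Let $X_t=t\theta+W_t$, where $W$ is an independent standard Brownian motion, and let $(\F_t)$ be the filtration of $X$.
We realize $x$ as $X_1$ and $y$ as $(X_T-X_1)/c$. Define
\begin{gather*}
\hat\theta_t=\E[\theta|\F_t],\qquad \epsilon_t=\theta-\hat\theta_t,\qquad
\Gamma_t=\E[\epsilon_t\epsilon_t^\top|\F_t],\\
e(t)=\E|\epsilon_t|^2,\qquad a(t)=\E\bigl|\theta-\E[\theta|\F_t,m]\bigr|^2.
\end{gather*}
We use the standard identities
\begin{equation}\label{immse}
2I(\theta;y|x)=\int_1^Te\dd t,\qquad
2I(m;x,y)=\int_0^T(e-a)\dd t,\qquad
e'(t)=-\E\tr\Gamma_t^2.
\end{equation}
The first two follow from the formula $2I(\theta;X_t)=\int_0^te\dd s$ of \citet{GSV}, applied with and without conditioning on $m$.
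Its counterpart for predictive risks is due to \citet{BGX}.
For the third, see \citet{PP}.
The posterior process is the one used in stochastic localization \citep{Eldan}.

The bound must be sharp in two opposite situations.
In one, the submodel is known and the prior on it is nearly uniform.
In the other, the submodel remains hidden until time $T$.
To treat both at once, we follow the posterior mean of the projection. Put
\begin{gather*}
K_t=\E[\Pi|\F_t],\qquad \xi_t=\E[\Pi W_t|\F_t],\\
k(t)=\E\tr K_t^2,\qquad g(t)=\E\tr K_t\Gamma_t,\qquad z(t)=\E|\xi_t|^2.
\end{gather*}
The process $K_t$ is a martingale with $0\preceq K_t\preceq I$.
Thus $g\ge0$, and $k$ is nondecreasing.
One may think of $k(t)$ as the number of directions of $V_m$ identified by time $t$.

\begin{lem}\label{stein}
For every $t>0$,
\[
\E[\Pi W_t\cdot\epsilon_t]=-tg(t),\qquad
\E[\Pi W_t\cdot K_t\epsilon_t]=\frac{z(t)}t-k(t),\qquad
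z(t)\ge tk(t)-t^2g(t).
\]
\end{lem}

\begin{proof}
We drop the index $t$ and sum over repeated indices.
The posterior depends only on $X=X_t$.
With $\partial_j=\partial/\partial X_j$, we have
\[
\partial_j\E[F|X]=\E[\partial_jF+F\epsilon_j|X],\qquad \E[W_jF]=t\,\E[\partial_jF]
\]
for smooth functions $F(X,\theta,m)$ whose derivatives have polynomial growth.
The second formula is Gaussian integration by parts given $(\theta,m)$ \citep{Stein}.
All functions below qualify, because $(\theta,m)$ takes finitely many values.

Since $\partial_j\epsilon_i=-\Gamma_{ij}$, we get $\E[\Pi W\cdot\epsilon]=-t\,\E\tr\Pi\Gamma=-tg$.
Next, $\xi=\E[\Pi(X-t\theta)|X]$ gives $\partial_j\xi_i=K_{ij}+\E[(\Pi W)_i\epsilon_j|X]$. Hence
\[
z=\E[\Pi W\cdot\xi]=t\,\E[K_{ij}\partial_j\xi_i]=tk+t\,\E[\Pi W\cdot K\epsilon],
\]
which is the second identity.

For the inequality, put $S_{ijl}=\partial_lK_{ij}=\E[\Pi_{ij}\epsilon_l|X]=\E[(\Pi-K)_{ij}\epsilon_l|X]$.
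Another integration by parts gives
\[
\E[\Pi W\cdot K\epsilon]=t\,\E[\Pi_{ij}\partial_j(K_{il}\epsilon_l)]
=t\,\E[S_{ijl}S_{ilj}]-t\,\E\tr K^2\Gamma.
\]
Let $(\Pi',\epsilon')$ be an independent copy of $(\Pi,\epsilon)$ given $X$.
By the Cauchy--Schwarz inequality and $\Pi^2=\Pi$,
\[
\E[S_{ijl}S_{ilj}]=\E[(\Pi-K)\epsilon'\cdot(\Pi'-K)\epsilon]
\ge-\E|(\Pi-K)\epsilon'|^2=-\E\tr(K-K^2)\Gamma.
\]
Therefore $\E[\Pi W\cdot K\epsilon]\ge-tg$, and the inequality follows.
\end{proof}

Fix $v>0$, and put $u_t=1/(1+tv)$ and $\gamma_t=1-u_t$. Then
\begin{equation}\label{calc}
\frac{\mathrm d}{\mathrm dt}(t\gamma_t)=1-u_t^2=(2tv+t^2v^2)u_t^2,\qquad
\frac{\mathrm d}{\mathrm dt}G(\gamma_t)=tv^2u_t^2.
\end{equation}
For every square integrable $\F_t$-measurable vector $Z$,
\begin{equation}\label{est}
a(t)\le u_t^2\,\E|\theta-Z-v\Pi W_t|^2+(1-u_t^2)b.
\end{equation}
Indeed, given $m$, the estimator $u_t\Pi(Z+vX_t)$ of $\Pi\theta$ has error $u_t\Pi(\theta-Z-vW_t)$.
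The component $(I-\Pi)\theta$ can be estimated by $(I-\Pi)Z$ or by zero.
Averaging these two risks with weights $u_t^2$ and $1-u_t^2$ gives (\ref{est}).

The next lemma concerns the observed period $[0,1]$.
From now on, $\gamma=\gamma_1$ and $h=\gamma-G(\gamma)$.

\begin{lem}\label{past}
We have
\[
\int_0^1(e-a)\dd s\ge\gamma\{e(1)-b\}-G(\gamma)\bar d-h_+k(1).
\]
\end{lem}

\begin{proof}
At time $s$, take $Z=\hat\theta_s-v\xi_s$ in (\ref{est}). By Lemma \ref{stein},
\begin{align*}
\E|\epsilon_s-v(\Pi W_s-\xi_s)|^2&=e+2svg+v^2(s\bar d-z)\\
&\le e+(2sv+s^2v^2)g+sv^2(\bar d-k),
\end{align*}
where all functions are evaluated at $s$. Consequently
\begin{equation}\label{rate}
e-a\ge(1-u_s^2)(e-g-b)-sv^2u_s^2(\bar d-k).
\end{equation}
For $t\ge s$, we have $\E[\Gamma_t|\F_s]\preceq\Gamma_s$ and $2t\tr K_s\Gamma_t\le\tr K_s^2+t^2\tr\Gamma_t^2$.
Together with (\ref{immse}), these give
\[
e(s)-g(s)=\E\tr(I-K_s)\Gamma_s\ge\E\tr(I-K_s)\Gamma_t\ge\frac{\{t^2e(t)\}'-k(s)}{2t}.
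\]
Choose $t=t(s)=s\{(1+v)/(1+sv)\}^{1/2}$.
This function increases from $0$ to $1$ on $[0,1]$, and $t(s)\ge s$.
It satisfies $\gamma t^2=s\gamma_s$, so $(1-u_s^2)\dd s=2\gamma t\dd t$.
Integration of (\ref{rate}) now yields
\[
\int_0^1(e-a)\dd s\ge\gamma\{e(1)-b\}-G(\gamma)\bar d+\int_0^1k\dd\psi,
\qquad\psi(s)=G(\gamma_s)-\gamma t(s).
\]

In the variable $w=\gamma_s\in[0,\gamma]$, we have $\psi=G(w)-w\{(1-\gamma)/(1-w)\}^{1/2}$.
Its derivative has the sign of
\[
\frac{2w\sqrt{1-w}}{2-w}-\sqrt{1-\gamma}.
\]
This expression increases for $w\le2/3$ and is nonnegative for $2/3\le w\le\gamma$.
Hence $\psi$ takes its maximum at an endpoint.
Since $\psi(0)=0$ and $\psi(1)=-h$, we obtain $\psi(1)-\psi(s)\ge-h_+$ for all $s$.
As $k$ is nonnegative and nondecreasing,
\[
\int_0^1k\dd\psi=k(0)\{\psi(1)-\psi(0)\}+\int_0^1\{\psi(1)-\psi(s)\}\dd k(s)\ge-h_+k(1).
\qedhere
\]
\end{proof}

For the future period $[1,T]$, we freeze $K$ and $\xi$ at time $1$.
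Write $e_1,g_1,k_1,z_1$ for the values of $e,g,k,z$ at that time.

\begin{lem}\label{future}
For $t\ge1$, put $\lambda_t=1-1/t$ and
$\bar e(t)=e_1-(1-t^{-2})g_1+(t^{-1}-t^{-2})k_1$.
Then $e(t)\le\bar e(t)$ and
\[
a(t)\le u_t^2\bigl\{\bar e(t)+tv^2\bar d+2vg_1-(v^2-2v\lambda_t)z_1\bigr\}+(1-u_t^2)b.
\]
\end{lem}

\begin{proof}
Take $Z=\hat\theta_1-v\xi_1+t^{-1}K_1\{X_t-X_1-(t-1)\hat\theta_1\}$. Then
\[
\theta-Z-v\Pi W_t=(I-\lambda_tK_1)\epsilon_1-v(\Pi W_1-\xi_1)-(t^{-1}K_1+v\Pi)(W_t-W_1).
\]
Since $K_1^2\preceq K_1$, the first term has mean square at most $e_1-(1-t^{-2})g_1$.
The second has mean square $v^2(\bar d-z_1)$.
By Lemma \ref{stein}, their cross term contributes $2vg_1+2v\lambda_t(z_1-k_1)$.
The third term is orthogonal to both, and its mean square is
$(t-1)(t^{-2}k_1+2vt^{-1}k_1+v^2\bar d)$.
Adding these,
\[
\E|\theta-Z-v\Pi W_t|^2\le\bar e(t)+tv^2\bar d+2vg_1-(v^2-2v\lambda_t)z_1.
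\]
The bound on $a(t)$ follows from (\ref{est}).
The same calculation with $v=0$ gives $e(t)\le\bar e(t)$.
\end{proof}

\begin{lem}\label{info}
If $\rho<B\le\kappa(c)$, then
\[
I(\theta;y|x)\le\frac c2\,b+\frac{A_c(B)}2\,\bar d+B\,I(m;x,y).
\]
\end{lem}

\begin{proof}
Put $r=\rho/B$, and choose $v=r/\{T(1-r)\}$.
Then $\gamma_T=r$ and $c/B=Tr$.
By (\ref{immse}), the assertion is equivalent to
\[
\Delta:=\Bigl(\frac1B-1\Bigr)\int_1^Te\dd t+\int_1^Ta\dd t-\int_0^1(e-a)\dd t\le Trb+G(r)\bar d.
\]
Recall that $B<1$. Put
\[
\omega_j=\int_1^T\Bigl(\frac1B-1+u_t^2\Bigr)t^{-j}\dd t\qquad(j=0,1,2).
\]
By (\ref{calc}), $\omega_0=Tr-(Tr-\gamma)=\gamma$.
We insert Lemmas \ref{past} and \ref{future} into $\Delta$.
The terms in $e_1$ cancel, and we obtain
\begin{equation}\label{rem}
\Delta\le Trb+G(r)\bar d+C_kk_1-C_gg_1-C_zz_1,
\end{equation}
where
\begin{gather*}
C_k=\omega_1-\omega_2+h_+,\qquad C_g=\gamma-\omega_2-2v\int_1^Tu_t^2\dd t,\\
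C_z=\int_1^T(v^2-2v\lambda_t)u_t^2\dd t.
\end{gather*}
We claim that $0\le C_k\le C_g\le C_z$.
Given the claim, the last three terms of (\ref{rem}) are at most $C_k(k_1-g_1-z_1)$.
This is nonpositive by Lemma \ref{stein}, and the lemma follows.

Clearly $C_k\ge0$. From (\ref{calc}),
\[
C_z-C_g=\int_1^T\frac{1-u_t^2}{t^2}\dd t+\omega_2-\gamma=\frac\rho B-\gamma=\gamma_T-\gamma_1>0.
\]
Also, $t^{-1}(B^{-1}-1+u_t^2)+2vu_t^2=(Bt)^{-1}-tv^2u_t^2$. Therefore
\[
C_g-C_k=G(r)-\frac{\log T}B+h-h_+.
\]
If $h\ge0$, this equals $\{A_c(B)-\log T\}/B$, which is nonnegative because $B\le\kappa(c)$.

Suppose that $h<0$.
Then $\gamma>3/4$, since $w-G(w)$ is concave, vanishes at $0$ and is positive at $3/4$.
Let $f(w)=(1+w)\log(1+w)/w$, with $f(0)=1$.
Using $r=T\gamma/(1+c\gamma)$ and $(1-\gamma)/(1-r)=1+c\gamma$, we find
\begin{equation}\label{last}
\frac{T}{cr}(C_g-C_k)=2\gamma-1-\{f(c)-f(c\gamma)\}-\frac{f(c)-1}{c}.
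\end{equation}
We use the elementary bounds $2w/(2+w)\le\log(1+w)\le w/\sqrt{1+w}$.
The first gives $0\le f'(w)=\{w-\log(1+w)\}/w^2\le1/(2+w)$. Hence
\[
f(c)-f(c\gamma)\le\frac{c}{8+3c},\qquad
\frac{f(c)-1}c\le\frac{\log(1+c/2)}c\le\frac1{2\sqrt{1+c/2}}\le\frac{8+c}{2(8+3c)}.
\]
The last step holds because $(1+c/2)(8+c)^2=(8+3c)^2+c^3/2$.
The two upper bounds add up to $1/2$, which is less than $2\gamma-1$.
Thus (\ref{last}) is positive, and the claim is proved.
\end{proof}

\begin{lem}\label{lower}
Let $P=I$, $Q=cI$ and $\eta>0$.
Split $\mathbb R^{Jd}$ into $J$ coordinate blocks $V_1,\ldots,V_J$ of dimension $d$.
Let $m$ be uniform and, given $m$, let $\theta\sim\mathcal N(0,(\eta/T)\Pi)$.
If $d\to\infty$ and $(\log J)/d\to\ell(\eta)$, then
\[
I(\theta;y|x)\ge\frac{\rho\eta}2\,d-\mathrm o(d).
\]
\end{lem}

\begin{proof}
Let $\Lambda_j$ be the likelihood ratio of $X_T$ under $m=j$ against $\theta=0$.
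It depends only on the $j$-th block.
Given $m$, the ratios $\Lambda_j$ with $j\ne m$ have mean one and are independent of $\Lambda_m$.
By Jensen's inequality,
\[
I(m;X_T)=\E\log\frac{\Lambda_m}{J^{-1}\sum_j\Lambda_j}
\ge\E\log\frac{\Lambda_m}{\Lambda_m/J+1}
\ge\E\min(\log\Lambda_m,\log J)-\log2.
\]
The variable $\log\Lambda_m$ is distributed as $\{\eta\chi_d^2-d\log(1+\eta)\}/2$.
It has mean $d\,\ell(\eta)$ and variance $d\eta^2/2$.
Hence $I(m;X_T)\ge d\,\ell(\eta)-\mathrm o(d)$.
Adding $I(\theta;X_T|m)=(d/2)\log(1+\eta)$ gives $I(\theta;X_T)\ge d\eta/2-\mathrm o(d)$.
On the other hand, $I(\theta;X_1)\le\E|\theta|^2/2=d\eta/(2T)$.
The difference of these two informations is $I(\theta;y|x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{region}]
A linear change of coordinates gives $P=I$.
For sufficiency, it is enough to treat $\rho<B\le\kappa(c)$ and $A=A_c(B)$, because increasing $A$ or $B$ preserves attainability.
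Let $\varphi(\theta)$ be the right side of (\ref{oracle}).
Given a finitely supported prior, let $m=m(\theta)$ attain the minimum in $\varphi$.
The information $I(m;x,y)$ is at most the entropy of $m$, and hence at most $\E\log(1/\pi_m)$.
Lemma \ref{info} gives $I(\theta;y|x)\le\E\varphi(\theta)$.
Lemma \ref{minimax} then provides $\hat q$.

Conversely, let $(A,B)$ be attainable.
Take the single submodel $\mathbb R$ and the prior $\mathcal N(0,v)$.
Then $A\ge\log\{(1+Tv)/(1+v)\}$, and $v\to\infty$ gives $A\ge\log T$.
This is the minimax bound of \citet{LiangBarron}.
Next, average (\ref{oracle}) with equal weights over the prior of Lemma \ref{lower}. We obtain
\[
A\ge\rho\eta-B\{\eta-\log(1+\eta)\}\quad\text{for all }\eta>0.
\]
The right side is unbounded if $B\le\rho$.
If $B>\rho$, its value at $\eta=\rho/(B-\rho)$ is $A_c(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{extra}]
Again take $P=I$.
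Let $E_j$ be the eigenspaces of $Q$, with eigenvalues $c_j\le c$.
Write $\theta_j,x_j,y_j$ for the components in $E_j$.
By invariance, $V_m=\bigoplus_j(V_m\cap E_j)$.
Thus $R_m(\theta)=\sum_jR_{m,j}(\theta_j)$, where $R_{m,j}$ is the risk for $V_m\cap E_j$ at the ratio $c_j$.

Take a finitely supported prior, and let $m=m(\theta)$ attain the minimum in (\ref{main}).
Put $U_j=(x_i,y_i)_{i<j}$.
Given $\theta_j$, the vector $y_j$ is independent of all the other variables.
Since conditioning reduces entropy, the chain rule gives
\[
I(\theta;y|x)\le\sum_jI(\theta_j;y_j|x_j,U_j).
\]
We apply Lemma \ref{info}, with the ratio $c_j$ and $B=\kappa(c_j)$, to the conditional law of $(\theta_j,m)$ given $U_j$.
Since $\kappa(c_j)\le\kappa(c)$,
\[
I(\theta;y|x)\le\sum_j\bigl\{\E R_{m,j}(\theta_j)+\kappa(c)I(m;x_j,y_j|U_j)\bigr\}
=\E R_m(\theta)+\kappa(c)I(m;x,y).
\]
We conclude by Lemma \ref{minimax}, as in the preceding proof.
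The case $Q=cP$ shows that the constant is optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lan}]
By Lemma \ref{minimax}, it suffices to show that $I(\theta;x)$ and $I(\theta;x,y)$ converge to their Gaussian values, uniformly over finitely supported priors on $\Theta$.
We treat $I(\theta;x)$; the other case is identical.

Round $\theta$ to a point $\theta^\delta$ of a $\delta$-net with $\mathrm O(\delta^{-D})$ points. By (c),
\[
0\le I(\theta;x)-I(\theta^\delta;x)=I(\theta;x|\theta^\delta)\le C\delta^2.
\]
Let $x'$ be drawn from $p_N(\cdot|\theta^\delta)$.
By Pinsker's inequality, we can couple $x$ and $x'$ so that they differ with probability $\mathrm O(\delta)$.
Conditioning on whether they differ shows that
\[
|I(\theta^\delta;x)-I(\theta^\delta;x')|=\mathrm O\{\delta\log(1/\delta)\}.
\]
These bounds are uniform in $N$ and in the prior, and bounds of the same order hold in the Gaussian model.

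For a fixed prior on the net, (b) implies that the posterior converges in distribution to its Gaussian counterpart.
Entropy is bounded and continuous on a finite simplex, so $I(\theta^\delta;x')$ converges.
The same coupling argument shows that this information is equicontinuous in the prior weights.
Hence the convergence is uniform in the weights.
Letting $\delta\to0$ proves the first assertion.
The second follows from Lemma \ref{minimax}, because every finitely supported prior is supported in some ball.
\end{proof}

\end{document}
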